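# Undetectable Direct Causes in Discrete Causal Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Eberhardt exhibited two causal models that differ by one direct cause, yet agree under every surgical intervention on the observed variables. He left open when this happens in other structures, and how rare it is. We study arbitrary acyclic structures with finite state spaces and exogenous latent variables. Like him, we hide a cause by altering only the mechanism of its effect. A rank condition decides when this is possible, and shows that it is possible either in every positive model or in almost none. If the effect has one latent parent, and no other latent variable has fewer states, we find the exact number of states that divides the two cases. We also find it for Eberhardt's graph, where one ternary confounder suffices. In general it is #P-hard to decide which case holds. When the latent variables have sufficiently many states, we determine the exact order of the volume of models in which the cause is nearly hidden, and the variables on which a soft intervention can reveal it.

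## 1. Introduction

For an interventionist, a direct cause should show itself in some experiment (Woodward, 2003). Eberhardt (2013a,b) gave an example in which it does not. His models have three observed and two latent variables, all binary. One model contains an arrow that the other lacks. No combination of surgical interventions separates them, although a soft intervention does. Both models require a coincidence among their parameters, and the soft intervention requires access to a latent variable. In footnote 4, Eberhardt (2013a) leaves open the conditions for the phenomenon in arbitrary structures, as well as a sharper account of its measure.

We take up both questions for finite state spaces and exogenous latent variables. Section 3 gives a necessary and sufficient condition. Section 4 turns it into a graphical threshold on the number of states of a confounder. Above the threshold, *every* positive model without the arrow has an indistinguishable counterpart with it. The threshold is exact under conditions on the confounders that cover the original graph. Sections 5 and 6 assume sufficiently many latent states, and give a volume law and a classification of the revealing soft interventions. Section 7 shows that the general condition is computationally hard even for binary variables. The proofs are in the appendices.

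## 2. Interventionism

Woodward's test for a direct cause $x$ of $z$ holds all other variables under consideration fixed, and asks whether some intervention on $x$ changes the distribution of $z$. We give the experimenter more freedom. She may set any observed variables and record all the rest.

A *structure* is a directed acyclic graph $G$ over $n$ observed variables $V$ and finitely many latent variables $L$, together with their state spaces. Latent variables have no parents. An observed variable $i$ has states $0,\dots,r_i-1$, where $r_i\ge2$. A latent variable $u$ has states $1,\dots,k_u$. We write $pa(i)$ for the *observed* parents of $i$, $L(i)$ for its latent parents, and $pa(S)=\bigcup_{i\in S}pa(i)$.

Fix an arrow $x\to z$ between observed variables, and let $G^-$ be the graph without it. Put $P=pa(z)$, so that $x\in P$. We assume that $z$ has a latent parent, since otherwise its mechanism can be read off by setting $P$.

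A *model* gives each latent variable a distribution $\pi_u$, and each observed variable a table $\theta_i(a\mid w_{pa(i)},\ell)$. Here $w$ assigns values to observed variables, and the table depends on the latent assignment $\ell$ only through $L(i)$. The latent variables are independent, and $E$ denotes the average over them. Unless we say otherwise, all probabilities are positive. "Almost every" refers to Lebesgue measure.

If the variables outside $S$ are set to their values in $w$, then the probability of observing $w_S$ is
$$Q(S,w)=E\prod_{i\in S}\theta_i(w_i\mid w_{pa(i)},\ell).$$
Two models are *indistinguishable* if all these numbers agree. They then agree under passive observation and under all simultaneous randomizations as well.

Following Eberhardt's lettering, a *$C$-model* is a model in which the table of $z$ does not depend on $x$. The *background* $b$ of a model consists of all its parameters except the table of $z$.

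**Definition 1 (Twin)** *A twin of a $C$-model is an indistinguishable model $T$ with the same background, in which the table of $z$ does depend on $x$. It is a twin through $u\in L(z)$ if the difference between the two tables depends on no latent variable other than $u$.*

This is the comparison made in Appendix A of Eberhardt (2013a). His graph is
$$x\to y\to z,\qquad x\to z,\qquad x\leftarrow u\to z,\qquad y\leftarrow v\to z. \tag{1}$$

Ansanelli et al. (2024) determine when two *graphs* can generate the same range of experimental data, with latent state spaces unrestricted. Graphs that differ by an observed arrow never do. Our question concerns individual models with given state spaces, and it remains after their result.

## 3. Experimental Indistinguishability

Link two observed variables if they share a latent parent. A set is *connected* if the links between its members connect it. The maximal connected sets are the *districts*, and $\Delta$ denotes the district of $z$. Tian and Pearl (2002) showed that experimental distributions factor along such sets, and Kang and Tian (2006, 2007) studied the resulting constraints. We use coordinates akin to the connected-set parameters of Drton and Richardson (2008).

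A *pattern* $(S,w)$ consists of a nonempty set $S\subseteq V$ and an assignment $w$ to $S\cup pa(S)$ that is nonzero on every variable of $S\setminus pa(S)$. The number of patterns on $S$ is
$$\nu(S)=\prod_{i\in pa(S)}r_i\prod_{i\in S\setminus pa(S)}(r_i-1).$$
Let $M$ be the sum of $\nu(S)$ over the connected sets containing $z$. Define
$$\varphi_i(w,\ell)=\begin{cases}\theta_i(w_i\mid w_{pa(i)},\ell)&\text{if }w_i\ne0,\\[2pt] \sum_{a\ne0}\theta_i(a\mid w_{pa(i)},\ell)&\text{if }w_i=0.\end{cases}$$

For each assignment $p$ to $P$ we form a matrix $A_p(b)$. Its rows are the patterns $(S,w)$ with $S$ connected, $z\in S$ and $w_P=p$. Its columns are the pairs $(a,s)$ of a nonzero state of $z$ and a joint state of $L(z)$. Its entries are
$$\mathbf 1\{w_z\in\{0,a\}\}\;E\Big[\mathbf 1\{\ell_{L(z)}=s\}\prod_{i\in S\setminus\{z\}}\varphi_i(w,\ell)\Big].$$

**Theorem 1** *A $C$-model with background $b$ has a twin if and only if some $A_p(b)$ has linearly dependent columns. In each structure, either every $C$-model has a twin or almost none does.*

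In the binary version of (1), these matrices are $4\times4$. In Eberhardt's notation, their determinants are nonzero multiples of $(t_3-t_4)^2(t_5-t_7)^2$ or of $(t_3-t_4)^2(t_6-t_8)^2$. He assumes $t_3\ne t_4$, so we recover his condition that $t_5=t_7$ or $t_6=t_8$. His structure thus falls on the "almost none" side of the theorem.

## 4. Confounders

*Which structures fall on the other side?* A confounder with very many states leaves room for effects that average out. The question is how many states are needed.

For $u\in L(z)$, let $G_u$ be the graph obtained by deleting the arrows into $z$ from all other latent variables. The *arm* $B_u$ is the district of $z$ in $G_u$, with $z$ itself removed. Put
$$N_u=\frac{1}{\prod_{i\in P}r_i}\ \sum_{\substack{S\ni z\\ S\text{ connected in }G_u}}\nu(S).$$

**Theorem 2** *Let $u$ be a latent parent of $z$ in any structure.*

*(a) If $(r_z-1)k_u>N_u$, then every $C$-model has a twin through $u$.*

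*(b) If $(r_z-1)k_u\le N_u$, and each latent variable with a child in $B_u$ has at least $k_u$ states, then almost no $C$-model has a twin through $u$.*

Part (a) counts equations. Part (b) says that the count is exact, although the coefficients of the equations are built from shared parameters. The closest precedent we know is an observation of Gordon and Schulman (2021): the products of all subsets of $m$ generic vectors span $\mathbb R^k$ whenever $k\le2^m$. This corresponds to a single confounder whose other children are binary and have no observed parents.

Often the words "through $u$" can be dropped. Call a structure *separated* if $z$ has only one latent parent, or if the following both hold: the arms are pairwise disjoint, and the sets $(B_u\cup pa(B_u))\setminus P$ are pairwise disjoint and omit $z$.

**Corollary 1** *Suppose the structure is separated. Suppose also that, for each $u\in L(z)$, every latent variable with a child in $B_u$ has at least $k_u$ states. Then every $C$-model has a twin if $(r_z-1)k_u>N_u$ for some $u\in L(z)$, and almost none has a twin otherwise.*

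Graph (1) is separated, with arms $\{x\}$ and $\{y\}$, and $N_u=N_v=2(r_z-1)$. So, whatever the observed state spaces are, *every chain model has a twin exactly when $u$ or $v$ has at least three states.*

For binary observed variables and ternary $u$, the twin is easy to write down. Let $f_j=\Pr(x=1\mid u=j)$, and choose a small nonzero $d\in\mathbb R^3$ with $\sum_jd_j=\sum_jd_jf_j=0$. Add $d_j/\pi_u(j)$ to $\Pr(z=1\mid x=1,y=1,u=j,v)$. No coincidence among the parameters of the chain is needed.

## 5. Faithfulness

That every $C$-model has a twin does not make twins typical among models. Eberhardt used the argument of Meek (1995) to show that his twins have measure zero, but noted that approximate agreement is what matters in finite samples. Volumes of approximate violations of faithfulness have been studied for linear Gaussian models without latent variables (Uhler et al., 2013; Lin et al., 2014), including under interventions (Mazaheri et al., 2026). We determine their order in the present setting.

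Here we can allow a wider comparison. A *rival* is any model, not necessarily positive, over the same observed variables, whose arrows between observed variables all belong to $G^-$. It may have any finite collection of finite-state latent roots, with any children. Two models are *$\varepsilon$-close* if all their probabilities $Q(S,w)$ differ by less than $\varepsilon$.

Let $\mathcal S$ be the family of connected sets that contain $z$ and no other child of $x$. Put
$$c=\sum_{S\in\mathcal S,\ x\notin S}\frac{r_x-1}{r_x}\,\nu(S)\;+\sum_{S\in\mathcal S,\ x\in S}\frac1{r_x}\,\nu(S).$$

**Theorem 3** *There is a number $k_0$, depending only on the graph and the observed state spaces, with the following property. Suppose each latent variable with a child in $\Delta$ has at least $k_0$ states. Then there are constants $\alpha,\beta>0$, depending on the structure, such that for $0<\varepsilon\le1$,*
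$$\alpha\,\varepsilon^{c}\ \le\ \operatorname{vol}\{T:\ T\text{ is }\varepsilon\text{-close to some rival}\}\ \le\ \beta\,\varepsilon^{c}.$$
*The lower bound holds even if the rival must be a $C$-model with the same background, and the table of $z$ in $T$ must keep a suitable fixed distance from all tables that ignore $x$.*

Thus the order of the volume is unchanged if the rival may redesign all its latent variables. There is no logarithmic factor, although such factors do arise in the Gaussian problems of Lin et al. (2014).

For graph (1) with binary observed variables, $c=4$. Two of the four equations come from $S=\{z\}$ and say that Woodward's test fails. The other two come from $S=\{x,z\}$ and compare setting $x$ with leaving it alone.

## 6. Interventions

A *soft* intervention replaces the table of a variable by another table with the same parents. The one in Eberhardt's example alters the table of $y$ at one value of the latent $v$. As he points out, it is unclear how to perform it.

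Some soft interventions need no access to latent variables. A *nudge* lets a variable produce its natural value $a$, and then replaces it by $a'$ with a known probability $\kappa(a'\mid a,w_{pa(i)})$. Adding a fixed sum to a person's income is a nudge. Interventions of this kind are also known as modified treatment policies (Haneuse and Rotnitzky, 2013).

Call a variable *sensitive* if it lies in $\Delta$, has a child in $\Delta$, and has at least three states.

**Theorem 4** *(a) In any structure, a $C$-model and its twins agree under every combination of surgical interventions, nudges on variables that are not sensitive, and soft interventions outside $\Delta$.*

*For the remaining parts, suppose each latent variable with a child in $\Delta$ has more than $M$ states.*

*(b) For each $y\in\Delta\setminus\{z\}$, almost every $C$-model has a twin from which it is distinguished by a soft intervention on $y$ alone. For each sensitive $y$, almost every $C$-model has a twin from which it is distinguished by an arbitrarily weak nudge on $y$ alone.*

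*(c) Suppose $r_x\ge3$ and $x$ shares a latent parent with $z$. Then almost every $C$-model has a twin in which a nudge on $x$ changes the distribution of $z$, with all other observed variables held fixed. If either supposition fails, no twin has this property.*

The binary case of (a) rests on the known identity that recovers the effect of a binary treatment on the treated from observational and experimental data (see Shpitser and Pearl, 2009). It implies that no nudges distinguish Eberhardt's two models.

Part (c) sharpens his dilemma. In his example, Woodward's test still fails if the intervention on $x$ is allowed to be soft, and the revealing intervention acts on a third variable. In (c), the test itself succeeds once $x$ is nudged. No model in our class without the arrow $x\to z$ can explain the result.

The discrepancy can be almost total. Consider just $x\to z$ and $x\leftarrow u\to z$, and let $0<\eta<1/3$. Let $u$ be uniform on the integers modulo 3. Let $x=u$ with probability $1-2\eta$, and let $x$ take each other value with probability $\eta$. For binary $z$, put
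$$\Pr(z=1\mid x,u)=\tfrac12+(\tfrac12-\eta)\,s(x-u),\qquad s(0)=0,\quad s(1)=1,\quad s(2)=-1 .$$
Whether $x$ is observed or set, $z$ is a fair coin independent of $x$. But adding $\pm1$ to the natural value of $x$ gives
$$\Pr(z=1)=\tfrac12\pm(\tfrac12-\eta)(1-3\eta).$$
These probabilities tend to 1 and 0 as $\eta\to0$. Forney et al. (2017) use a cyclic table of this kind in a bandit problem.

## 7. Implications for Causal Discovery

Above the threshold of Theorem 2, surgical experiments on a positive model can never establish that the mechanism of $z$ ignores $x$. This holds even if the investigator knows every other mechanism and the distribution of every latent variable. She would therefore like a quick graphical test, comparable to d-separation, that tells her whether every $C$-model of her structure has a twin.

**Theorem 5** *Given a graph whose observed and latent variables are all binary, and an arrow $x\to z$, it is #P-hard under polynomial-time Turing reductions to decide whether every $C$-model has a twin.*

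So no such test runs in polynomial time, unless every function in #P can be computed in polynomial time.

## 8. Conclusion

The coincidence required of Eberhardt's chain model is a consequence of its binary confounders, and one more state removes the need for it. In arbitrary structures, the existence of a twin is decided by a rank condition, which under the assumptions of Corollary 1 becomes a count of connected sets.

The results have limits. We have no closed formula outside those assumptions. The negative parts of Theorems 1 and 2 concern twins, and do not exclude indistinguishable models with different backgrounds. We have also not tried to minimize the numbers of latent states required in Theorems 3 and 4.

## Appendix A. The Rank Condition

We identify a table with its entries $\theta_i(a\mid\cdot)$ for $a\ne0$, so that each $\varphi_i$ is a linear form. Let $\xi$ denote a list of such entries with no latent argument, and let $\theta(\ell)$ be the list obtained from a model by fixing $\ell$. Write $F_{S,w}(\xi)$ for the polynomial $\prod_{i\in S}\varphi_i$, and define the *moment*
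$$m(S,w)=E\,F_{S,w}(\theta(\ell)).$$
A polynomial has *support* $S$ if each of its monomials is a product of one entry of each variable in $S$.

**Lemma 1** *(i) Each moment is a fixed linear combination of the numbers $Q(S,w)$. Each $Q(S,w)$ is a fixed polynomial in the moments of connected patterns.*

*(ii) The polynomials of distinct patterns have no monomial in common. In particular, they are linearly independent.*

**Proof.** (i) The factor $\varphi_i$ is either $\theta_i(w_i\mid\cdot)$ or $1-\theta_i(w_i\mid\cdot)$. Expanding products therefore expresses $m(\cdot,w)$ and $Q(\cdot,w)$ linearly in terms of each other, with both equal to 1 on the empty set.

Different connected components of $S$ have disjoint sets of latent parents, so $m(S,w)$ factors over them. Finally, suppose $i\in S\setminus pa(S)$ and $w_i=0$. Then $m(S,w)$ is the sum of the moments obtained by giving $i$ each nonzero value. Repeating this within each component leaves only connected patterns.

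(ii) A monomial of $F_{S,w}$ determines $S$. The conditioning values of its entries determine $w$ on $pa(S)$. For $i\in S\setminus pa(S)$ we have $w_i\ne0$, so its entry for $i$ is $\xi_i(w_i\mid\cdot)$, which determines $w_i$. ∎

**Proof of Theorem 1.** Add an array $D$ to the table of $z$, and let $D_p$ be its block for the parent values $p$. Moments with $z\notin S$ are unchanged. The moments indexing the rows of $A_p(b)$ change by $A_p(b)D_p$. By Lemma 1, the models are indistinguishable exactly when all these products vanish.

A twin has some $D_p\ne0$, which gives a column dependence. Conversely, take a nonzero kernel vector for one block and zero for all other blocks. A small multiple of this array preserves positivity. The resulting table depends on $x$, because $D$ does and the original table does not.

The entries of $A_p(b)$ are polynomials in $b$. Hence so is $\prod_p\det(A_p(b)^\top A_p(b))$, which vanishes exactly when there is a twin. A polynomial vanishes either identically or on a null set. ∎

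To show that a polynomial in $b$ is nonzero, we may evaluate it at real entries that are not probabilities. We use the following *diagonal construction*. Choose lists $\xi^1,\dots,\xi^k$, and suppose the relevant latent variables have at least $k$ states. Make them uniform. Let the table of $i$ be $\xi_i^j$ when all its latent parents equal $j\le k$, and let it be zero otherwise.

Suppose $F$ has connected support $S\ni z$. Then $F(\theta(\ell))$ vanishes unless all latent parents of $S$ have one common value $j\le k$. Thus
$$E\,F(\theta(\ell))=\gamma_S\sum_{j=1}^kF(\xi^j),\qquad\text{with }\gamma_S>0. \tag{2}$$

We also use an elementary fact. If $F_1,\dots,F_k$ are linearly independent polynomials, then $\det[F_t(\xi^j)]$ is a nonzero polynomial in $\xi^1,\dots,\xi^k$. Indeed, the vectors $(F_t(\xi))_t$ span $\mathbb R^k$.

**Lemma 2** *Let $F_1,\dots,F_k$ be linearly independent polynomials, each with a connected support containing $z$. Suppose each latent variable with a child in $\Delta$ has at least $k$ states. Then, for almost every background, the linear functionals $\theta_z\mapsto E\,F_t(\theta(\ell))$ are linearly independent.*

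**Proof.** Choose the $\xi^j$ so that $[F_t(\xi^j)]$ is invertible, and take the diagonal background. Apply the functionals to the table of $z$ that equals $\xi_z^j$ when all of $L(z)$ equals $j$, and is zero otherwise. As $j$ varies, (2) gives the invertible matrix $[\gamma_{S_t}F_t(\xi^j)]$, where $S_t$ is the support of $F_t$. So some $k\times k$ minor of the functionals is a nonzero polynomial in $b$. ∎

Both lemmas apply equally to $G^-$.

## Appendix B. The Threshold

**Proof of Theorem 2.** Write $r=r_z$, and let $D$ depend on no latent variable but $u$. For $S\ni z$, the change in $m(S,w)$ factors over the components of $S$ in $G_u$. As in Lemma 1, all changes vanish exactly when they vanish for the patterns whose set contains $z$ and is connected in $G_u$.

For each $p$, this gives $N_u$ linear equations in $(r-1)k_u$ unknowns. As in Theorem 1, a twin through $u$ exists exactly when one of these systems has a nonzero solution. This proves (a).

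For (b), fix $p$. It suffices to find one real background at which the system has only the zero solution, since a maximal minor is then a nonzero polynomial. We take a diagonal background with $k_u$ lists. Write $D(a\mid j)$ for the unknown at $z=a$, $u=j$, and define $D(0\mid j)$ by
$$\sum_{a=0}^{r-1}D(a\mid j)=0. \tag{3}$$
By (2), applied in $G_u$, the equation for the pattern $(S,w)$ becomes
$$\sum_jD(w_z\mid j)\,F_{S\setminus\{z\},w}(\xi^j)=0 .$$

There are two kinds of pattern. If $z\notin pa(S)$, the polynomial $F_{S\setminus\{z\},w}$ does not depend on $w_z$, which ranges over the nonzero states. Let $\mathcal F$ be the list of these polynomials for $w_z=1$, and let $n_0$ be its length. If $z\in pa(S)$, then $w_z$ may be any state $a$. This gives lists $\mathcal F_a$ of a common length $n_1$. Thus
$$N_u=(r-1)n_0+rn_1 .$$
Each list is linearly independent, because multiplying its members by their common factor $\varphi_z$ gives the polynomials of distinct patterns.

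Let $d=\lfloor n_1/(r-1)\rfloor$ and $k=n_0+n_1+d$. The hypothesis says that $k_u\le k$. We will choose $k$ lists $\xi^j$ for which the displayed equations force $D=0$. Keeping only $k_u$ of the lists deletes columns, and so preserves this property.

Since $n_0+rd\le k$, there are disjoint subsets $I,I_0,\dots,I_{r-1}$ of $\{1,\dots,k\}$ with $|I|=n_0$ and $|I_a|=d$. Let $J_a$ be the complement of $I\cup I_a$, so that $|J_a|=n_1$. For each $a$ and each $j\notin J_a$, set to zero all entries of $\xi^j$ that are conditional on $z=a$.

Every member of $\mathcal F_a$ has a factor belonging to a child of $z$. It therefore vanishes at $\xi^j$ for $j\notin J_a$. None of the entries just set to zero occurs in the determinants
$$\det[F(\xi^j)]_{F\in\mathcal F,\ j\in I},\qquad \det[F(\xi^j)]_{F\in\mathcal F_a,\ j\in J_a}\quad(0\le a<r).$$
We can thus choose the remaining entries to make all these determinants nonzero. (An empty determinant is 1.)

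The equations from $\mathcal F_a$ now give $D(a\mid j)=0$ for $j\in J_a$. If $j\in I_a$, then $j\in J_{a'}$ for every $a'\ne a$, so (3) gives $D(a\mid j)=0$ too. Hence $D$ vanishes outside $I$. The equations from $\mathcal F$ then force it to vanish on $I$. ∎

**Proof of Corollary 1.** If $z$ has one latent parent, every twin is through it. Otherwise, distinct arms have disjoint sets of latent parents, and no member of $L(z)$ other than $u$ has a child in $B_u$. Moreover, $z$ has no child in $\Delta$.

By separation, a row of $A_p$ is specified by a nonzero $w_z$ and, independently for each $u$, by the part of the pattern belonging to $B_u$. The expectation in each entry factors over the arms. Therefore, after reordering rows and columns,
$$A_p=\mathrm{Id}_{r_z-1}\otimes\bigotimes_{u\in L(z)}A_{p,u},$$
where $\mathrm{Id}_{r_z-1}\otimes A_{p,u}$ is the matrix of the system for twins through $u$.

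A Kronecker product has independent columns exactly when all its factors do. So a twin exists exactly when a twin through some $u$ exists, and Theorem 2 applies. ∎

## Appendix C. The Volume Law

We prove Theorem 3 with
$$J=c\,(n+1)(n+|L|)\,2^{n+1},\qquad k_0=M+J+1 .$$
Normalize volume to be a probability measure. The latent distributions and the rows of the tables are then independent and uniform on their simplices. Implied constants depend only on the structure.

**The equations.** For $S\in\mathcal S$, the patterns on $S$ come in groups $w^0,\dots,w^{r_x-1}$ that differ only in the value of $x$. For each group, form the polynomials
$$F_{S,w^a}-F_{S,w^0}\quad(a\ne0)\qquad\text{if }x\notin S,$$
$$F_{S,w^0}-\sum_{a\ne0}F_{S,w^a}\qquad\text{if }x\in S.$$
This gives $c$ polynomials $\Gamma_1,\dots,\Gamma_c$, which are linearly independent by Lemma 1(ii). Put $g_t=E\,\Gamma_t(\theta(\ell))$. Then $g=W(b)\theta_z$ for a uniformly bounded matrix $W(b)$ with $c$ rows.

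Each $g_t$ is a fixed linear combination of the numbers $Q(S,w)$, and this combination vanishes for every rival. Indeed, in a rival no member of $S$ has $x$ as a parent. If $x\notin S$, the moment is therefore independent of $w_x$. If $x\in S$, only the factor $\varphi_x$ depends on $w_x$, and $\varphi_x(w^0,\ell)=\sum_{a\ne0}\varphi_x(w^a,\ell)$. So a model that is $\varepsilon$-close to a rival satisfies
$$|W(b)\theta_z|=O(\varepsilon). \tag{4}$$

**Lower bound.** Let $\Phi_b$ send $\theta_z$ to the $M$ moments of connected patterns containing $z$. The equations $g=0$ define a subspace $\Lambda\subseteq\mathbb R^M$ of dimension $M-c$. Let $Z$ be the linear space of real tables of $z$ that ignore $x$. The identities above give $\Phi_b(Z)\subseteq\Lambda$.

In $G^-$ there are exactly $M-c$ connected patterns containing $z$. Each group above is replaced by one pattern if $x\notin S$, and by $r_x-1$ patterns if $x\in S$. The other patterns are unchanged. On $Z$, the moments of these patterns are among the coordinates of $\Phi_b$. Lemma 2 for $G^-$ therefore gives a positive background at which $\Phi_b(Z)=\Lambda$. On a small neighborhood of that background, $\Phi_b|_Z$ has a uniformly bounded right inverse $R_b$.

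Fix a positive table $\theta^0\in Z$ and a small $\eta>0$. Let $\Pi$ be the orthogonal projection onto $\Lambda$. For $b$ in the neighborhood and $|\theta_z-\theta^0|<\eta$, the table
$$\theta'=\theta^0+R_b\,\Pi\,\Phi_b(\theta_z-\theta^0)$$
is positive and lies in $Z$. It satisfies $\Phi_b\theta'=\Pi\Phi_b\theta_z$, so $|\Phi_b(\theta_z-\theta')|=O(|W(b)\theta_z|)$. By Lemma 1(i), the models $(b,\theta_z)$ and $(b,\theta')$ are $\varepsilon$-close whenever $|W(b)\theta_z|$ is at most a small constant times $\varepsilon$.

The kernel of $W(b)$ contains $Z$ and has codimension at most $c$. The space $Z$ has codimension at least $k_0>c$. So the kernel contains a point $\theta^0+h$ with $h\perp Z$ and $|h|=\eta/2$. In the ball of radius $\eta/4$ about this point, the required bound on $|W(b)\theta_z|$ holds on a set of volume at least a constant times $\varepsilon^c$. All points of the ball are at distance at least $\eta/4$ from $Z$. Integrating over $b$ proves the lower bound in its stronger form.

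**Upper bound.** Let $\sigma(b)=\min_{|\lambda|=1}|\lambda^\top W(b)|$. If $\sigma(b)>0$, then (4) confines the projection of $\theta_z$ onto the row space to a $c$-dimensional ball of radius $O(\varepsilon/\sigma(b))$. Given $b$, this has probability $O(\varepsilon^c\sigma(b)^{-c})$. So it suffices to show that $\sigma^{-c}$ is integrable.

We will prove that, uniformly in unit vectors $\lambda$ and small $\delta>0$,
$$\Pr\big(|\lambda^\top W(b)|\le\delta\big)=O(\delta^{2c}). \tag{5}$$
The unit sphere has a $\delta$-net with $O(\delta^{1-c})$ points, and $W$ is bounded. So (5) gives $\Pr(\sigma\le\delta)=O(\delta^{c+1})$, which implies integrability. We prove (5) in three steps.

*Step 1: choosing a set.* Write $\sum_t\lambda_t\Gamma_t=\sum_S\Gamma^S$, where $\Gamma^S$ has support $S$. Let $\|\cdot\|$ denote the largest absolute coefficient. By linear independence, $\max_S\|\Gamma^S\|$ is bounded away from zero, uniformly in $\lambda$.

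Put $\rho=\delta^{1/(n+1)}$. For small $\delta$, some $S$ satisfies $\|\Gamma^S\|\ge\rho^{|S|}$. Choose one of maximal size $s$. Then $\|\Gamma^{S'}\|<\rho^{s+1}$ for all $S'\supsetneq S$, and $\delta\le\rho^{s+1}$.

Let $\zeta$ be the entry of $z$ in a monomial of $\Gamma^S$ with largest absolute coefficient. Put $H^{S'}=\partial\Gamma^{S'}/\partial\zeta$ for every $S'$, so that $\|H^S\|=\|\Gamma^S\|$. For $j\le J$, the quantity
$$h_j(b)=\sum_{S'}E\big[\mathbf 1\{\text{all of }L(z)\text{ equals }j\}\,H^{S'}(\theta(\ell))\big]$$
is a coordinate of $\lambda^\top W(b)$. Hence the event in (5) is contained in the event $\Omega$ that $|h_j|\le\delta$ for all $j\le J$.

*Step 2: decoupling.* We use the Cauchy–Schwarz decoupling argument of Costello et al. (2006). For $i\in S\setminus\{z\}$, let $X_i^j$ be the part of its table in which all its latent parents equal $j$. Let $X_i=(X_i^1,\dots,X_i^J)$, and take independent copies $\tilde X_i$.

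Choosing either $X_i$ or $\tilde X_i$ for each $i$, and retaining all other parameters, gives $2^{s-1}$ backgrounds. Let $\Omega^*$ be the event that $\Omega$ holds for all of them. One application of Cauchy–Schwarz for each $i$ gives
$$\Pr(\Omega)^{2^{s-1}}\le\Pr(\Omega^*).$$

Take the alternating sum of $h_j$ over these backgrounds. On $\Omega^*$ it is $O(\delta)$. Terms with $S'\not\supseteq S$ cancel, and terms with $S'\supsetneq S$ contribute $O(\rho^{s+1})$.

In the term for $S$, each table is replaced by the difference of its two versions. Since $S$ is connected, only assignments in which all latent parents of $S$ equal $j$ contribute. Put $Y^j=(X_i^j-\tilde X_i^j)_i$, and let $L(S)$ be the set of those latent parents. Dividing by $\|H^S\|\ge\rho^s$, we find that on $\Omega^*$,
$$\Big|\prod_{u\in L(S)}\pi_u(j)\cdot\frac{H^S(Y^j)}{\|H^S\|}\Big|=O(\rho)\qquad(j=1,\dots,J). \tag{6}$$

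*Step 3: small values.* The expression in (6) is a homogeneous polynomial $f$ of some degree $e$, with $1\le e\le n+|L|$. It has degree at most one in each variable, and one of its coefficients is $\pm1$. We claim that the subset of the cube with sides $[-1,1]$ on which $|f|\le\tau$ has volume $O(\tau^{1/e})$.

Fix the variables outside the monomial with coefficient $\pm1$. By homogeneity, this coefficient is unchanged. Write the resulting polynomial in $e$ variables as $tf_1+f_0$, where $t$ is one of them. For $e=1$ the claim is immediate. For $e>1$, induction shows that $|f_1|\le\tau^{(e-1)/e}$ on a set of volume $O(\tau^{1/e})$. Off that set, $t$ is confined to an interval of length at most $2\tau^{1/e}$. This proves the claim.

For different $j$, the expressions in (6) use disjoint sets of variables. Together these variables have a bounded joint density, since $J<k_u$ for each $u\in L(S)$. Therefore $\Pr(\Omega^*)=O(\rho^{J/e})$, and
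$$\Pr(\Omega)=O\big(\delta^{J/((n+1)(n+|L|)2^n)}\big)=O(\delta^{2c}).$$
This proves (5), and with it Theorem 3. ∎

## Appendix D. Soft Interventions

**Proof of Theorem 4(a).** In the experiment, the probability of an assignment $w$ factors over the districts. The factors for districts other than $\Delta$ are the same in both models. The remaining factor is $E\prod_{i\in\Delta}\theta_i'(w_i\mid\cdot)$, where $\theta'$ denotes the manipulated tables.

If $i$ is untouched, surgically manipulated, or binary and nudged, then $\theta_i'(w_i\mid\cdot)$ is a linear combination of $1$ and $\theta_i(w_i\mid\cdot)$. Any other nudged $i\in\Delta$ has no child in $\Delta$. Its factor is a linear combination of the $\theta_i(a\mid\cdot)$, and changing $w_i$ to $a$ affects no other factor of the product.

In all cases the coefficients depend neither on $\ell$ nor on the model. Expanding the product gives a fixed linear combination of numbers $Q(S,w')$, on which the models agree. ∎

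**Proof of Theorem 4(b) and (c).** We first give a common construction. Write $\mathbf 1$ for any assignment of ones. Suppose $F^*$ is a monomial with connected support containing $z$, all of whose entries are conditional on $\mathbf 1$. Suppose also that it occurs in no pattern polynomial.

Apply Lemma 2 to $F^*$ and the $M$ polynomials of connected patterns containing $z$. For almost every background, it yields an array $D$ that changes none of those $M$ moments but changes $E\,F^*(\theta(\ell))$. Set all blocks of $D$ other than $p=\mathbf 1$ to zero, which preserves both properties. After scaling $D$ down, we obtain a twin $T=C+D$ in which $E\,F^*(\theta(\ell))$ differs from its value in $C$ by some $\mu\ne0$.

For sensitive $y$, take
$$F^*=\xi_y(2\mid\mathbf 1)\prod_{i\in\Delta\setminus\{y\}}\xi_i(1\mid\mathbf 1).$$
If this occurred in $F_{\Delta,w}$, the entry for a child of $y$ would force $w_y=1$. The entry for $y$ would then be $\xi_y(1\mid\mathbf 1)$, a contradiction. So the construction applies.

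Nudge $y$ by replacing the natural value 2 by 1 with any probability $\delta>0$. The probabilities of $V=\mathbf 1$ in $T$ and $C$ now differ by $\delta\mu$ times the positive factors of the other districts.

For arbitrary $y\in\Delta\setminus\{z\}$, include a second table $\theta_y'$ in the background. Lemma 2 still applies, with the entries of both tables counted as entries of $y$. Take
$$F^*=\xi_y'(1\mid\mathbf 1)\prod_{i\in\Delta\setminus\{y\}}\xi_i(1\mid\mathbf 1).$$
The construction succeeds for almost every pair $(b,\theta_y')$. By Fubini's theorem, for almost every $b$ it succeeds with some positive $\theta_y'$. Replacing $\theta_y$ by $\theta_y'$ then separates the probabilities of $V=\mathbf 1$. This proves (b).

For (c), the set $\{x,z\}$ is connected. Take $F^*=\xi_x(2\mid\mathbf 1)\,\xi_z(1\mid\mathbf 1)$, which occurs in no pattern polynomial for the same reason as before. Hold all other observed variables at 1, and nudge $x$ from 2 to 1 with probability $\delta$. The table of $z$ in $C$ ignores $x$, and $D$ vanishes at $x=2$. So in $T$ the nudge changes the probability of $z=1$ by $\delta\mu\ne0$.

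Conversely, if $x$ is binary, then by (a) a twin responds to such an experiment as $C$ does, and the distribution of $z$ does not change. If $x$ and $z$ share no latent parent, then under any nudge the distribution of $z$ is a mixture of those obtained by setting $x$. In a twin these all coincide. ∎

## Appendix E. Hardness

**Proof of Theorem 5.** Counting the vertex covers of an undirected graph is #P-complete (Provan and Ball, 1983). Take such a graph, with vertex set $U$ and $e$ edges, and put $t=|U|+1$.

Build a binary structure with observed variables $x$, $z$ and $U$, in which $x$ is the only observed parent of $z$. For each edge, add $t$ observed roots, each a parent of both endpoints. For each $j$ in a set $K$ of positive integers, to be chosen below, add a variable $y_j$ with $j$ observed roots of its own as parents. Finally add $m$ binary latent variables, each a parent of $z$, of every vertex in $U$, and of every $y_j$.

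Merging the latent variables into one with $2^m$ states does not change the available tables. Their distribution enters $A_p$ only through positive column factors, so it does not affect the existence of a twin. Theorem 2 therefore shows that every $C$-model has a twin exactly when $2^m>NR$, where
$$N=\sum_{S\subseteq U}2^{\,t\,e(S)},\qquad R=\prod_{j\in K}(1+2^j),$$
and $e(S)$ is the number of edges meeting $S$.

Sets that are not covers contribute at most $2^{|U|}2^{t(e-1)}<2^{te}$ to $N$. So the number of covers is $\lfloor N/2^{te}\rfloor$. By binary search, it suffices to decide whether $N\ge q$ for a given integer $q\ge2$. We do this by finding $K$ and $m$ with
$$(q-1)R<2^m\le qR. \tag{7}$$
Given (7), we have $N<q$ exactly when every $C$-model has a twin.

Start with $K$ empty, and choose $m$ so that $\rho=(q-1)R/2^m$ lies in $[1/2,1)$. For $j=1,\dots,\lceil\log_2q\rceil$, test whether $\rho(1+2^{-j})<1$. If so, add $j$ to $K$ and increase $m$ by $j$, which multiplies $\rho$ by $1+2^{-j}$.

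Since $(1+2^{-j})^2\ge1+2^{1-j}$, induction gives $\rho<1\le\rho(1+2^{-j})$ after step $j$. At the last step $1+2^{-j}\le q/(q-1)$, which yields (7). Both $m$ and $\sum_{j\in K}j$ are $O(\log^2q)$, so the structure has polynomial size. ∎

## References

M. M. Ansanelli, E. Wolfe, and R. W. Spekkens. Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. arXiv:2407.01686, 2024.

K. Costello, T. Tao, and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Mathematical Journal*, 135:395–413, 2006.

M. Drton and T. S. Richardson. Binary models for marginal independence. *Journal of the Royal Statistical Society B*, 70:287–309, 2008.

F. Eberhardt. Direct cause. Preprint, PhilSci-Archive 9502, 2013a.

F. Eberhardt. Experimental indistinguishability of causal structures. *Philosophy of Science*, 80:684–696, 2013b.

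A. Forney, J. Pearl, and E. Bareinboim. Counterfactual data-fusion for online reinforcement learners. In *ICML*, 2017.

S. L. Gordon and L. J. Schulman. Hadamard extensions and the identification of mixtures of product distributions. arXiv:2101.11688, 2021.

S. Haneuse and A. Rotnitzky. Estimation of the effect of interventions that modify the received treatment. *Statistics in Medicine*, 32:5260–5277, 2013.

C. Kang and J. Tian. Inequality constraints in causal models with hidden variables. In *UAI*, 2006.

C. Kang and J. Tian. Polynomial constraints in causal Bayesian networks. In *UAI*, 2007.

S. Lin, C. Uhler, B. Sturmfels, and P. Bühlmann. Hypersurfaces and their singularities in partial correlation testing. *Foundations of Computational Mathematics*, 14:1079–1116, 2014.

B. Mazaheri, J. Zhang, and C. Uhler. Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816, 2026.

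C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM Journal on Computing*, 12:777–788, 1983.

I. Shpitser and J. Pearl. Effects of treatment on the treated: identification and generalization. In *UAI*, 2009.

J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41:436–463, 2013.

J. Woodward. *Making Things Happen.* Oxford University Press, 2003.
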